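\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Simulating Many-Agent Collaborative Bayesian Optimization via Linear Queries to Wasserstein Barycenters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In collaborative Bayesian optimization (BO), agents keep their observations and send a server only messages about them. We study which messages are worth sending. We consider $N$ agents, Gaussian process objectives on $D\le e^N$ points, and evaluation points chosen by the server. We prove that every interactive protocol that leaks $b$ nats per agent can be simulated by asking each agent for at most $b/\varepsilon^3$ linear functionals of its data, in expectation. If the agents have the same kernel and evaluate the same points, then $b/\varepsilon^5$ linear functionals of the means of their Wasserstein barycenters suffice. The expected objective drops by an $O(\varepsilon)+o(1)$ fraction of a union bound on the centralized value, as $N/\log D\to\infty$. For independent local objectives this is the only loss. If the objectives have a common component, and in particular if they are identical, the value is also divided by $\sqrt{1+s}$, where $s$ bounds the signal-to-noise ratio of that component in the pooled data. Conversely, for bounded $s$, any $q$ linear queries can be answered at a small loss with $O(q)$ nats per agent. The first simulation can fail with $o(\log D)$ agents. As an application, we take independent objectives with a fixed radial basis function kernel, on a growing lattice that each agent evaluates once. When $N/\log D\to\infty$, a fraction $\alpha$ of the centralized value costs $D^{\alpha^2+o(1)}$ nats per agent.
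\end{abstract}

\section{Introduction}

Bayesian optimization (BO) maximizes an expensive function by modelling it as a Gaussian process (GP) \cite{frazier}. When the evaluations are spread over several laboratories, vehicles or devices, the best decision depends on all of their observations. The owners may be unwilling or unable to disclose them.

Zhan, Zhang, Righter, Zheng and Anderson \cite{zhan} asked whether agents can collaborate in BO without sharing data. In their framework each agent sends its GP posterior on a grid. A server forms the Wasserstein barycenter of these posteriors and uses it, together with the local models, to assign the next evaluations. They study consistency and report performance close to that of a centralized method.

A posterior mean is a linear image of the observations, and the map is invertible when the evaluation points are known and their kernel matrix is nonsingular. The real issue is therefore how much has to be disclosed, and in what form. An agent could send a few averages, its best point, a ranking or a hash, in as many rounds as it likes. Nonlinear messages can be far more efficient than linear ones. A single agent can name the best of $D$ independent alternatives with $\log D$ nats, while a server restricted to linear queries needs $D^{1-o(1)}$ of them to do about as well. This leads to our question: \emph{for a given amount of disclosure, can any collaborative protocol do much better than linear queries to the barycenter?}

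\textbf{Contribution.} We show that the advantage of nonlinear messages disappears for independent objectives once the number of agents $N$ is a large multiple of $\log D$. For correlated objectives it is limited by an explicit factor. The results hold for arbitrary kernels on $D$ points and any finite number of rounds. Evaluation points may be adaptive, but are chosen by the server.
\begin{itemize}[leftmargin=*]
\item Every protocol that leaks $b$ nats per agent can be replaced by one that makes at most $b/\varepsilon^3$ linear queries per agent in expectation (Theorem~\ref{thm:main}). The additive loss is $(3\varepsilon+4\eta)\Delta$, where $\Delta$ is a union bound on the centralized value and $\eta\to0$ as $N/\log D\to\infty$. A common component with pooled signal-to-noise ratio at most $s$ costs a further factor $\sqrt{1+s}$.
\item With equal kernels and common evaluation points, $b/\varepsilon^5$ linear queries to the barycenter suffice, with $6\varepsilon$ in place of $3\varepsilon$ (Theorem~\ref{thm:bar}). Adding noise to the answers gives a converse. Up to these losses, the optimal trade-off between leakage and value is the trade-off between barycenter queries and value (Corollary~\ref{cor:equiv}).
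\item For the radial basis function (RBF) kernel on a lattice, with $N/\log D\to\infty$, we find the exact exponent of the required leakage for independent objectives and bound it for identical ones (Theorem~\ref{thm:rbf}). We also show that the order $\log D$ for the number of agents in Theorem~\ref{thm:main} cannot be lowered (Proposition~\ref{prop:sharp}).
\end{itemize}

\subsection{Related Literature}
Work on collaborative BO has proposed particular messages. These include random-feature parameters \cite{dai}, posteriors to be combined by a barycenter \cite{zhan,candelieri}, and gradients \cite{rane}; see also \cite{chang,wei}. We know of no result in this literature that compares one form of message with all interactive protocols for general kernels.

In distributed estimation, lower bounds against interactive protocols are known for specific problems \cite{braverman,barnes,acharya}, and \cite{acharya} treats bit constraints and linear measurements side by side. Steinhardt, Valiant and Wager \cite{svw} simulate protocols by statistical queries, with an overhead exponential in the message length.

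The closest results in spirit show that streaming algorithms can be replaced by linear sketches \cite{lnw,hly,jly}. In particular, Hosseini, Lovett and Yaroslavtsev \cite{hly} turn a one-way protocol for a function of a sum in $\mathbb F_2^d$, with $c$ bits per player, into a linear sketch of size $O(c)$, provided there are at least $10d$ players. Their guarantee is worst-case and covers all functions of the sum, whereas ours concerns expected value under a Gaussian prior. In exchange, we allow full interaction, count information rather than bits, and need a number of agents that is only logarithmic in $D$.

Our proof borrows several ideas. Girish, Sinha, Tal and Wu \cite{gstw} add real-valued linear messages to a Gaussian protocol in order to bound its Fourier growth. Asking all heavy queries is a classical device in cryptography \cite{ir,bm}. Bounds on the trace of Fisher information appear in \cite{barnes}, and the splitting of Hellinger distance over players in \cite{jayram,braverman}. The compression in Section~\ref{sec:imp} is a version of online principal component analysis \cite{kl}. The new ingredient is the rule for choosing queries. It uses a forecast of the output from which the queried agent's own influence has been removed. This makes the number of queries linear in the leakage.

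\section{Problem Statement \& Main Procedure}

Let $\cX$ be a set of $D\ge2$ points, such as the grid of \cite{zhan}, and put $\ell=\log D$. Agent $n\in\{1,\dots,N\}$ has oracle access to
\[
f_n=g+u_n,\qquad g\sim\mathcal{GP}(0,K_0),\quad u_n\sim\mathcal{GP}(0,K_n),
\]
where $g,u_1,\dots,u_N$ are independent. Each evaluation has independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. The goal is to maximize $f=\frac1N\sum_nf_n$. Taking $K_1=\dots=K_N=0$ gives the \emph{identical objectives} of \cite{zhan}. Taking $K_0=0$ gives \emph{independent objectives}, for which the pooled posterior mean of $f$ is the average of the local posterior means.

A \emph{protocol} builds a public transcript $\Pi$, which begins with the server's random coins. At each stage the transcript determines one of three actions:
\begin{enumerate}
\item an agent evaluates its function at a specified point and keeps the observation;
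\item an agent posts a message;
\item the server stops and outputs $\hat x\in\cX$.
\end{enumerate}
Messages take values in a standard Borel space. The law of a message is an arbitrary function of the transcript and of the speaker's observations so far. This covers private randomness. The number of stages is bounded, but the bound does not enter our results.

We write $\mathbf x_n$ and $\mathbf y_n$ for the current points and observations of agent $n$, and call $\mathbf x=(\mathbf x_1,\dots,\mathbf x_N)$ the \emph{design}. The \emph{value} of a protocol is $V(\Pi)=\E f(\hat x)$. If agent $n_t$ posts the message $m_t$ after the transcript $\Pi_{t-1}$, the \emph{leakage} per agent is
\begin{equation}\label{eq:leak}
\frac1N\sum_t I(m_t;\mathbf y_{n_t}\mid\Pi_{t-1}).
\end{equation}
For a fixed design this equals $I(\mathbf y_1,\dots,\mathbf y_N;\Pi)/N$. It is at most $B\log2$ if every agent sends at most $B$ bits. A protocol is \emph{linear} if every message is the answer $\ip v{\mathbf y_n}$ to a query $v$ determined by the transcript.

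Let $C_n$ be the lower triangular Cholesky factor of $K_n(\mathbf x_n,\mathbf x_n)+\sigma^2I$. The relevance of agent $n$'s data to $f(x)$ is measured by the \emph{loading}
\begin{equation}\label{eq:load}
a_n(x)=C_n^{-1}\Big(K_0(\mathbf x_n,x)+\tfrac1NK_n(\mathbf x_n,x)\Big).
\end{equation}

\begin{assumption}\label{ass}
There are $\tau>0$ and $s\ge0$ such that every design the protocol can produce satisfies:
\begin{enumerate}
\item $\|a_n(x)\|\le\tau$ for all $n$ and $x$;
\item $\lambda_{\max}(K_0(\mathbf x,\mathbf x))\le s\sigma^2$.
\end{enumerate}
\end{assumption}

The assumption only names two parameters, and places no restriction on the messages. Define
\[
\Delta=\tau\sqrt{2N\ell},\qquad \eta=\sqrt{\frac\ell N\log\frac{eN}\ell}\quad(N\ge\ell).
\]
We will see that $V(\Pi)\le\Delta$, even if all data are disclosed. For independent objectives with $K_n(x,x)\le1$, \emph{every} protocol satisfies Assumption~\ref{ass} with $s=0$ and $\tau=1/N$. In that case $\Delta=\sqrt{2\ell/N}$ is the usual union bound on $\E\max_xf(x)$.

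\begin{theorem}\label{thm:main}
Let $N\ge\ell$, $b>0$ and $\varepsilon\in(0,1)$. Let $\Pi$ satisfy Assumption~\ref{ass} and have leakage at most $b$. Then there is a linear protocol $\Pi'$ in which each agent answers at most $b/\varepsilon^3$ queries in expectation, and
\[
\sqrt{1+s}\;V(\Pi')\ \ge\ V(\Pi)-(3\varepsilon+4\eta)\Delta .
\]
The design and the output have the same joint law under $\Pi'$ as under $\Pi$.
\end{theorem}

Since the law of the output is preserved, a nonzero prior mean would contribute equally to the two values.

To describe the simulation we first put protocols in a standard form. In a \emph{Gaussian protocol}, the agents hold independent standard normal vectors $Y_1,\dots,Y_N\in\mathbb R^T$. Coordinates are \emph{opened} in order, at times determined by the transcript, and a message depends only on the transcript and the speaker's opened coordinates. When a coordinate of $Y_n$ is opened, the transcript fixes the corresponding coordinate of $a_n(x)$ for every $x$. Loadings vanish on unopened coordinates, and $\|a_n(x)\|\le\tau$ throughout. The value is
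\[
U=\E\,G(\hat x),\qquad G(x)=\sum_n\ip{a_n(x)}{Y_n}.
\]
Each $G(x)$ is a sum of conditionally Gaussian increments of total variance at most $N\tau^2$. Hence $U\le\E\max_xG(x)\le\Delta$. In a linear Gaussian protocol we take the queries to each agent to be orthonormal, so that each answer is standard normal given the past.

\begin{lemma}\label{lem:red}
Under Assumption~\ref{ass} the following hold.
\begin{enumerate}[label=(\alph*)]
\item A protocol $\Pi$ of leakage at most $b$ defines a Gaussian protocol with loadings \eqref{eq:load}, the same law of design and output, $U=V(\Pi)$ and $I(Y;\Pi)\le bN$.
\item Consider a linear Gaussian protocol whose openings are labelled by evaluation points and whose loadings are \eqref{eq:load}. It can be run as a linear protocol with the same law of design, output and query counts, and with value $U/\sqrt{1+s}$.
\end{enumerate}
\end{lemma}

Now fix a Gaussian protocol with $I(Y;\Pi)\le bN$, and set
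\[
\kappa=\sqrt\varepsilon,\qquad\rho=\sqrt{1-\varepsilon},\qquad\delta=\varepsilon^3/b .
\]
In the \emph{reference experiment}, the protocol runs on $Y$ while an observer examines the smoothed inputs
\[
X_n=\rho Y_n+\kappa\zeta_n,
\]
where the $\zeta_n$ are fresh standard normal vectors. A \emph{probe} of agent $n$ reveals $\ip v{X_n}$ for a unit vector $v$ orthogonal to the earlier probes of that agent. Let $P_n$ be the projection onto the orthogonal complement of these probes. The protocol ignores all probes.

A \emph{step of agent $n$} is a message by $n$ or a probe of $n$. The history $\cH_t$ consists of the coins and the first $t$ steps. Let
\[
p_t(x)=\mathbb P(\hat x=x\mid\cH_t),\qquad r_t(x)=p_t(x)/p_{t-1}(x),
\]
with $0/0=1$. Removing the factors due to agent $n$ gives
\begin{align}
w_n(x)&=p_0(x)\prod_{t'\le t,\ t'\text{ not a step of }n}r_{t'}(x),\label{eq:w}\\
Q_n&=\sum_xw_n(x)\,a_n(x)a_n(x)^\top.\nonumber
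\end{align}
The probing rule is as follows. Just before each message of agent $n$, as long as $P_nQ_nP_n$ has an eigenvalue above $\delta\tau^2$, probe a top eigenvector, chosen measurably. The matrix $Q_n$ does not change during this loop, and all probes are supported on opened coordinates.

The conditional laws in the reference experiment are determined by the description of the protocol. A server can therefore generate the history itself, with real data entering only through the probes. This is Algorithm~\ref{alg}, in which $\Phi$ is the standard normal distribution function.

\begin{algorithm}[ht]
\caption{Simulation by linear queries.}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} A Gaussian protocol; agents with inputs $Y_n'$;
\STATE Draw the coins and start a simulated history $\cH$;
\FOR{each message of the simulated protocol}
\STATE Make the openings that precede it; let $n$ be the speaker;
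\WHILE{$\lambda_{\max}(P_nQ_nP_n)>\delta\tau^2$}
\STATE Take a top eigenvector $v$ and query $B=\ip v{Y_n'}$;
\STATE Let $F$ be the distribution function of $\ip v{X_n}$ given $\cH$;
\STATE Append the probe value $F^{-1}(\Phi(B))$ to $\cH$;
\ENDWHILE
\STATE Draw the message from its law given $\cH$ and append it;
\ENDFOR
\STATE Make any remaining openings and output $\hat x$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:core}
Let $N\ge\ell$. Algorithm~\ref{alg} reproduces the law of the transcript and makes at most $b/\varepsilon^3$ queries to each agent in expectation. Its value $U'$ satisfies $U'\ge U-(3\varepsilon+4\eta)\Delta$.
\end{proposition}

Theorem~\ref{thm:main} follows by applying Lemma~\ref{lem:red}(a), Proposition~\ref{prop:core} and Lemma~\ref{lem:red}(b) in turn. The lemma and the proposition are proved in Section~\ref{sec:proof}.

The idea is that an agent speaks only after every direction likely to matter for the output has been queried. Its messages distort the law of its data, but they do so in directions of weight at most $\delta\tau^2$. This is harmless unless the agent itself steers the output towards the distorted directions. The output carries at most $\ell$ nats, so only about $\ell$ of the $N$ agents can steer it appreciably.

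\section{Implementation}\label{sec:imp}

We now reduce the queries to queries of the barycenter. Call the setting \emph{symmetric} if $K_1=\dots=K_N$ and the evaluations come in rounds, in each of which all agents evaluate the same point. Let $K=K_0+K_1$ and $\bar{\mathbf y}=\frac1N\sum_n\mathbf y_n$. The local posteriors then have a common covariance, known to the server. Their Wasserstein barycenter \cite{mallasto,zhan} has that covariance and the mean
\[
\mu^c=K(\cdot,\mathbf x_1)\big(K(\mathbf x_1,\mathbf x_1)+\sigma^2I\big)^{-1}\bar{\mathbf y}.
\]
Provided $K(x,x)>0$, each new entry of $\bar{\mathbf y}$ is a linear function of $\mu^c$ before and after the corresponding round. Linear functionals of $\bar{\mathbf y}$ are thus the same as linear functionals of the barycenter means formed so far. A \emph{barycenter protocol} is one in which the server learns only adaptively chosen functionals $\ip v{\bar{\mathbf y}}$.

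\begin{theorem}\label{thm:bar}
Assume the hypotheses of Theorem~\ref{thm:main} in the symmetric setting. Then there is a barycenter protocol $\Pi''$ that makes at most $b/\varepsilon^5$ queries in expectation, has the same law of design and output as $\Pi$, and satisfies
\[
\sqrt{1+s}\;V(\Pi'')\ \ge\ V(\Pi)-(6\varepsilon+4\eta)\Delta .
\]
\end{theorem}

\begin{proof}
All agents have the same loading $a(x)$, so $G(x)=\sqrt N\ip{a(x)}Z$ with $Z=N^{-1/2}\sum_nY_n$. We simulate the linear Gaussian protocol of Proposition~\ref{prop:core} by queries to $Z$. In the construction for Lemma~\ref{lem:red}(b), these become queries to $\bar{\mathbf y}$.

Let $v_j$ be the queries of that protocol, $B_j$ the answers and $\alpha_j=v_j/\sqrt N$. Then
\[
\sum_j\alpha_j\alpha_j^\top\preceq I,\qquad \E\sum_j\|\alpha_j\|^2\le b/\varepsilon^3,
\]
and $U'=\sqrt N\,\E\ip{a(\hat x)}{\sum_j\alpha_jB_j}$. We may split a query $\alpha$ into pieces $\sqrt{t_i}\,\alpha$, with predictable $t_i\ge0$ summing to one. The pieces receive independent standard normal answers $B^{(i)}$, and the original answer is $\sum_i\sqrt{t_i}B^{(i)}$. The three facts above then hold for the pieces.

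\emph{Choosing the queries to $Z$.} Let $P$ be the projection onto the complement of the directions of $Z$ queried so far. Write each piece as $\alpha=\beta+\gamma$ with $\gamma=P\alpha$, and let $A=\sum\gamma\gamma^\top$ over the pieces so far. We maintain
\begin{equation}\label{eq:inv}
A=\varepsilon^2(I-P)+PAP,\qquad PAP\preceq\varepsilon^2I .
\end{equation}
Given a query, process the largest piece of it that preserves \eqref{eq:inv}. If something remains, $PAP$ has an eigenvector with eigenvalue $\varepsilon^2$. Query $Z$ in that direction, which preserves \eqref{eq:inv}, and continue with the remainder. This terminates because the rank of $P$ decreases.

The number of queries to $Z$ is at most $\operatorname{tr}A/\varepsilon^2$, which has mean at most $b/\varepsilon^5$. Moreover $A\preceq\varepsilon^2I$. The triangle inequality for the operator norm therefore gives $\sum\beta\beta^\top\preceq(1+\varepsilon)^2I$.

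\emph{Generating the answers.} Put $\lambda=1/(1+2\varepsilon)$. We arrange that, given the coins of the simulated protocol and the answers so far, $Z\sim\mathcal N(\mu,R)$ with
\[
\mu=\lambda\sum\beta B,\qquad R=I-\lambda^2\sum\beta\beta^\top\succ0 .
\]
Answer the next piece by
\[
B=\lambda\beta^\top R^{-1}(Z-\mu)+\sqrt{1-\lambda^2\beta^\top R^{-1}\beta}\;\zeta,
\]
where $\zeta$ is a fresh standard normal variable. The square root is real because $R-\lambda^2\beta\beta^\top\succ0$. Given the past, $B$ is standard normal and has covariance $\lambda\beta$ with $Z$. This gives the stated form of the next $(\mu,R)$. The vector $R^{-1}\beta$ lies in the span of the queried directions, so the server can compute $B$.

The answers have the correct law, and the new value is
\[
\lambda\Big(U'-\sqrt N\,\E\ip{a(\hat x)}{\textstyle\sum\gamma B}\Big).
\]
Each $\gamma$ is supported on coordinates already opened. For fixed $x$, the sum $\sum\ip{a(x)}\gamma B$ therefore has conditionally Gaussian increments, with total variance at most $\varepsilon^2\tau^2$. A union bound shows that the subtracted term is at most $\varepsilon\Delta$. Since $U'\le\Delta$ and $1-\lambda\le2\varepsilon$, the new value is at least $U'-3\varepsilon\Delta$.
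\end{proof}

An exact real number can leak infinitely much information. A small amount of noise removes this problem.

\begin{proposition}\label{prop:noise}
Suppose a linear protocol satisfies Assumption~\ref{ass}, has value $V$, and makes at most $q$ queries per agent in expectation. For each $\varepsilon\in(0,1)$ there is a protocol with the same law of design and output, value $\sqrt{1-\varepsilon}\,V$, and leakage at most $\frac q2\log\frac{1+s}\varepsilon$.
\end{proposition}

\begin{proof}
Run the protocol on $\rho\mathbf y_n+\kappa\tilde{\mathbf y}_n$. Here $\tilde{\mathbf y}_n$ is generated from a public copy of $g$ and private copies of $u_n$ and the noise, all independent. These data follow the original model for the objective $f'=\rho f+\kappa\tilde f$, and $f-\rho f'$ is independent of them. Hence the value is $\rho V$.

Express the queries to agent $n$ as orthonormal functionals of its data multiplied by $C_n^{-1}$. Each answer is then the sum of $\rho\ip v{C_n^{-1}\mathbf y_n}$, a public term, and an independent $\mathcal N(0,\kappa^2)$ variable. Given the transcript, $\ip v{C_n^{-1}\mathbf y_n}$ is Gaussian with variance at most $1+s$. Each answer thus contributes at most $\frac12\log(1+\rho^2(1+s)/\kappa^2)\le\frac12\log\frac{1+s}\varepsilon$ to the sum in \eqref{eq:leak}.
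\end{proof}

A barycenter query can be answered by one linear query to each agent. Theorem~\ref{thm:bar} and Proposition~\ref{prop:noise} therefore give a two-sided comparison.

\begin{corollary}\label{cor:equiv}
In the symmetric setting with $N\ge\ell$, fix a family of designs satisfying Assumption~\ref{ass}. Among protocols with designs in this family, let $V_{\rm leak}(b)$ be the best value at leakage at most $b$. Let $V_{\rm bar}(q)$ be the best value with at most $q$ barycenter queries in expectation. Then for $b>0$ and $\varepsilon\in(0,1)$,
\begin{align*}
V_{\rm leak}(b)&\ge\sqrt{1-\varepsilon}\;V_{\rm bar}\Big(2b\big/\log\tfrac{1+s}\varepsilon\Big),\\
V_{\rm leak}(b)&\le\sqrt{1+s}\;V_{\rm bar}(b/\varepsilon^5)+(6\varepsilon+4\eta)\Delta .
\end{align*}
\end{corollary}

\section{Examples}

We work out two examples. The first shows how the simulation gives lower bounds against all protocols. The second shows that many agents are needed. Both use a bound on what linear queries can achieve.

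\begin{lemma}\label{lem:cosh}
Let $M(x)=\sum_jc_j(x)B_j$ be finite sums, where each $B_j$ is standard normal given the past and $c_j$ is predictable. Put $A(x)=\sum_jc_j(x)^2$. If $A(x)\le v^2$ for all $x$ and $\E\sum_xA(x)\le mv^2$, then
\[
\E\max_xM(x)\le v\big(\sqrt{2\log(2+m)}+1\big).
\]
\end{lemma}

\begin{proof}
Take $v=1$. The variable $\cosh(\lambda M(x))e^{-\lambda^2A(x)/2}$ has mean one, so
\[
\E\big[(\cosh\lambda M(x)-1)e^{-\lambda^2A(x)/2}\big]\le\tfrac12\lambda^2\,\E A(x).
\]
Summing over $x$ and using Jensen's inequality gives
\[
e^{\lambda\E\max_xM(x)}\le2+m\lambda^2e^{\lambda^2/2}\le(2+m)(1+\lambda^2)e^{\lambda^2/2}.
\]
Choose $\lambda^2=2\log(2+m)$ and use $\log(1+\lambda^2)\le\lambda$.
\end{proof}

\subsection{Leakage for the RBF Kernel}

Let $\cX=\{1,\dots,k\}^d$ and $K(x,x')=\exp(-\|x-x'\|^2/h^2)$, with $d$ and $h$ fixed and $k\to\infty$. Every agent evaluates every point once. Fix $\sigma_0>0$ and consider two cases:
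\begin{enumerate}[label=(\roman*)]
\item independent objectives with kernel $K$ and $\sigma=\sigma_0$, for which $s=0$;
\item identical objectives with kernel $K$ and $\sigma^2=N\sigma_0^2$, for which we take $s=\sigma_0^{-2}\sum_{z\in\mathbb Z^d}K(0,z)$.
\end{enumerate}
Let $V^*$ be the best value when all data are disclosed. Let $b^*(\alpha)$ be the infimum of the leakage over protocols of value at least $\alpha V^*$.

\begin{theorem}\label{thm:rbf}
Fix $\alpha\in(0,1)$ and let $N/\log D\to\infty$. In both cases,
\[
D^{\alpha^2/(1+s)-o(1)}\le b^*(\alpha)\le D^{\alpha^2+o(1)} .
\]
In particular, $b^*(\alpha)=D^{\alpha^2+o(1)}$ in case (i).
\end{theorem}

\begin{proof}
In case (i), measure values in units of $N^{-1/2}$. In both cases the pooled posterior mean then has covariance $\Sigma^p=K(K+\sigma_0^2I)^{-1}K$. The covariance $\Sigma$ of $G$ is $\Sigma^p$ in case (i) and $K^2/\sigma_0^2$ in case (ii). Thus $\Sigma\preceq(1+s)\Sigma^p$, and both matrices have bounded operator norm.

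The variance of a posterior mean increases with the set of observations. By stationarity and martingale convergence, there is $v_\infty>0$ such that $\Sigma^p(x,x)\le v_\infty^2$, with convergence to $v_\infty^2$ as the distance from $x$ to the boundary grows.

Fix a small $\gamma>0$. The rows of $\Sigma^p$ have bounded Euclidean norm. A greedy choice therefore gives $c_\gamma D$ points, for some $c_\gamma>0$, with variances at least $(1-\gamma)v_\infty^2$ and pairwise covariances at most $\gamma v_\infty^2$. By the Sudakov--Fernique inequality \cite{adler}, the expected maximum of the posterior mean over any $q\to\infty$ of them is at least
\[
(1-o(1))\sqrt{1-2\gamma}\;v_\infty\sqrt{2\log q}.
\]
Together with the union bound, this gives $V^*=(1+o(1))v_\infty\sqrt{2\ell}$. The posterior mean at a point is a linear functional of $\bar{\mathbf y}$. Querying $D^{\alpha^2+o(1)}$ of the chosen points and applying Proposition~\ref{prop:noise}, with $\gamma$ and $\varepsilon$ tending to zero slowly, proves the upper bound.

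For the lower bound, take $N\tau^2=v^2=(1+s)v_\infty^2$. Apply Lemma~\ref{lem:red}(a) and Proposition~\ref{prop:core} to a protocol of leakage $b$. In the resulting linear Gaussian protocol, the conditional mean of $G$ has the form in Lemma~\ref{lem:cosh}. Each query adds at most $\|\Sigma\|/N$ to $\sum_xA(x)$, so $m=O(b/\varepsilon^3)$. Hence
\[
\frac{V(\Pi)}v\le\sqrt{2\log(2+O(b/\varepsilon^3))}+1+(3\varepsilon+4\eta)\sqrt{2\ell}.
\]
Insert $V(\Pi)\ge\alpha V^*$, let $D\to\infty$, and then let $\varepsilon\to0$.
\end{proof}

In these examples, a fixed fraction of the centralized value cannot be reached with $D^{o(1)}$ nats per agent, however the messages are encoded. On the other hand, any fixed fraction below one can be reached by disclosing a polynomially small part of the $D$ numbers in each model.

\subsection{The Number of Agents}

Let $\cX=\{1,\dots,k\}^N$, $K_0=0$ and $K_n(x,x')=\mathbf 1\{x_n=x_n'\}$. Agent $n$ evaluates $k$ points whose $n$th coordinates are $1,\dots,k$. Then $s=0$, and $a_n(x)$ is $\tau=1/(N\sqrt{1+\sigma^2})$ times the basis vector indexed by $x_n$.

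\begin{proposition}\label{prop:sharp}
As $k\to\infty$, uniformly in $N$, there is a protocol with leakage at most $\log k$ and value $(1-o(1))\Delta$. Every linear protocol with this design and $k^{o(1)}$ expected queries per agent has value $o(\Delta)$.
\end{proposition}

\begin{proof}
Here $\Delta=N\tau\sqrt{2\log k}$. For the first claim, let each agent post the index of its largest observation. For the second, apply Lemma~\ref{lem:cosh} to the conditional mean of each $Y_n$, with $v=1$ and $m=k^{o(1)}$. The value is at most $N\tau(\sqrt{2\log(2+m)}+1)$.
\end{proof}

In this example $N=\ell/\log k$, and $k$ may grow arbitrarily slowly. Hence no bound of the form in Theorem~\ref{thm:main}, with a relative error tending to zero, can hold for $N=o(\log D)$.

\section{Conclusion}
With a large multiple of $\log D$ agents and server-chosen evaluations, arbitrary interactive collaboration can be simulated by a number of linear queries proportional to its leakage. In the symmetric setting these are queries to the Wasserstein barycenter. For independent objectives the loss is an arbitrarily small fraction of $\Delta$, so the design of protocols with small leakage reduces to the choice of adaptive linear measurements of a GP.

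Several questions remain. For identical objectives we lose the factor $\sqrt{1+s}$. This is informative when the pooled signal-to-noise ratio is moderate, and we do not know whether the factor is necessary. We also do not know whether fewer than $\log D$ agents suffice in the symmetric setting. Finally, the simulation need not be computationally efficient, the constants are not optimized, and leakage is an average notion that does not imply differential privacy.

\begin{thebibliography}{99}
\bibitem{frazier} P. I. Frazier, ``A tutorial on Bayesian optimization,'' arXiv:1807.02811, 2018.
\bibitem{zhan} D. Zhan, H. Zhang, R. Righter, Z. Zheng, and J. Anderson, ``Collaborative Bayesian optimization via Wasserstein barycenters,'' arXiv:2504.10770, 2025.
\bibitem{dai} Z. Dai, B. K. H. Low, and P. Jaillet, ``Federated Bayesian optimization via Thompson sampling,'' in \emph{NeurIPS}, 2020.
\bibitem{candelieri} A. Candelieri and F. Archetti, ``Weighted Wasserstein barycenter of Gaussian processes for exotic Bayesian optimization tasks,'' arXiv:2602.09181, 2026.
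\bibitem{rane} A. Rane, S. Yamana, P. Ramanan, S. Ramesh, and A. Deep, ``Privacy-aware collaborative and distributed Bayesian optimization,'' arXiv:2607.11600, 2026.
\bibitem{chang} C.-Y. Chang \emph{et al.}, ``Collaborative contextual Bayesian optimization,'' arXiv:2604.18912, 2026.
\bibitem{wei} J. Wei, C. Li, and S. Wang, ``GUIDE-FBO: Guidance via uncertainty intervention and distributional exchange for federated Bayesian optimization,'' arXiv:2609.35038, 2026.
\bibitem{braverman} M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, ``Communication lower bounds for statistical estimation problems via a distributed data processing inequality,'' in \emph{STOC}, 2016.
\bibitem{barnes} L. P. Barnes, Y. Han, and A. \"Ozg\"ur, ``Lower bounds for learning distributions under communication constraints via Fisher information,'' \emph{J. Mach. Learn. Res.}, vol. 21, 2020.
\bibitem{acharya} J. Acharya, C. L. Canonne, Z. Sun, and H. Tyagi, ``Unified lower bounds for interactive high-dimensional estimation under information constraints,'' arXiv:2010.06562, 2020.
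\bibitem{svw} J. Steinhardt, G. Valiant, and S. Wager, ``Memory, communication, and statistical queries,'' in \emph{COLT}, 2016.
\bibitem{lnw} Y. Li, H. L. Nguyen, and D. P. Woodruff, ``Turnstile streaming algorithms might as well be linear sketches,'' in \emph{STOC}, 2014.
\bibitem{hly} K. Hosseini, S. Lovett, and G. Yaroslavtsev, ``Optimality of linear sketching under modular updates,'' in \emph{CCC}, 2019.
\bibitem{jly} C. Jiang, Y. Liu, and H. Yu, ``Turnstile streaming algorithms might (still) as well be linear sketches, for polynomial-length streams,'' preprint, 2026.
\bibitem{gstw} U. Girish, M. Sinha, A. Tal, and K. Wu, ``Fourier growth of communication protocols for XOR functions,'' in \emph{FOCS}, 2023.
\bibitem{ir} R. Impagliazzo and S. Rudich, ``Limits on the provable consequences of one-way permutations,'' in \emph{STOC}, 1989.
\bibitem{bm} B. Barak and M. Mahmoody-Ghidary, ``Merkle puzzles are optimal,'' in \emph{CRYPTO}, 2009.
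\bibitem{jayram} T. S. Jayram, ``Hellinger strikes back: A note on the multi-party information complexity of AND,'' in \emph{APPROX-RANDOM}, 2009.
\bibitem{kl} Z. Karnin and E. Liberty, ``Online PCA with spectral bounds,'' in \emph{COLT}, 2015.
\bibitem{mallasto} A. Mallasto and A. Feragen, ``Learning from uncertain curves: The 2-Wasserstein metric for Gaussian processes,'' in \emph{NeurIPS}, 2017.
\bibitem{adler} R. J. Adler and J. E. Taylor, \emph{Random Fields and Geometry}. Springer, 2007.
\bibitem{talagrand} M. Talagrand, ``Transportation cost for Gaussian and other product measures,'' \emph{Geom. Funct. Anal.}, vol. 6, pp. 587--600, 1996.
\bibitem{gross} L. Gross, ``Logarithmic Sobolev inequalities,'' \emph{Amer. J. Math.}, vol. 97, pp. 1061--1083, 1975.
\end{thebibliography}

\onecolumn

\section{Proof of Theoretical Results}\label{sec:proof}

We first prove the reduction to Gaussian protocols, and then Proposition~\ref{prop:core}.

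\begin{proof}[Proof of Lemma~\ref{lem:red}]
Begin with a deterministic design. Put
\[
W_n=C_n^{-1}\mathbf y_n,\qquad Y_n=C_n^{-1}(\mathbf y_n-g(\mathbf x_n)),
\]
and stack these vectors, and the loadings, over the agents. The vector $Y$ is standard normal and independent of $g$. We have
\[
\operatorname{Cov}(W)=I+\Gamma,\qquad\operatorname{Cov}(Y,W)=I,\qquad\operatorname{Cov}(W,f(x))=a(x),
\]
where $\Gamma$ is the covariance of the stacked vectors $C_n^{-1}g(\mathbf x_n)$. Since $C_nC_n^\top\succeq\sigma^2I$, Assumption~\ref{ass} gives $0\preceq\Gamma\preceq sI$. Gaussian conditioning yields
\begin{equation}\label{eq:stein}
\E[f(x)\mid W]=\ip{a(x)}{(I+\Gamma)^{-1}W}=\ip{a(x)}{\E[Y\mid W]}.
\end{equation}
Because $C_n$ is triangular, a new evaluation appends entries to $W$, $Y$, $a(x)$ and $\Gamma$ without changing the old ones.

We use the following standard fact, which follows by induction over the evaluations. Suppose each evaluation point is chosen from previously conditioned variables and independent randomness. Then the conditional laws are those of the deterministic design equal to the realized one.

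(a) Condition on the observations and the transcript. The messages carry no further information about the objectives, so \eqref{eq:stein} gives $V(\Pi)=\E\,G(\hat x)$. Given $g$ and the past, each new coordinate of $Y$ is standard normal, and we may regard these coordinates as drawn in advance. Given $g$ and the transcript, $\mathbf y_n$ and the opened part of $Y_n$ determine each other. Adding $g$ to the coins thus produces a Gaussian protocol. Its information is
\[
\sum_tI(m_t;\mathbf y_{n_t}\mid g,\Pi_{t-1})\le\sum_tI(m_t;\mathbf y_{n_t}\mid\Pi_{t-1})\le bN,
\]
because $m_t$ is independent of $g$ given $(\mathbf y_{n_t},\Pi_{t-1})$.

(b) The server generates an auxiliary vector $\chi$, one coordinate per evaluation. It draws each coordinate from its conditional law under $\mathcal N(0,sI-\Gamma)$, given the earlier coordinates. It then runs the Gaussian protocol, with independent coins, on the inputs
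\[
Y'=(W+\chi)/\sqrt{1+s}.
\]
A linear query to $Y_n'$ requires one linear query to $\mathbf y_n$. For a deterministic design, $Y'$ is standard normal and $\operatorname{Cov}(Y',f(x))=a(x)/\sqrt{1+s}$. The design is chosen from earlier coordinates of $Y'$ and the independent coins. Hence each new coordinate of $Y'$ is standard normal given these, and the conditional mean of $f(x)$ given $Y'$ and the coins is $\ip{a(x)}{Y'}/\sqrt{1+s}$. The claims follow. In the symmetric setting all $C_n$ are equal, so a query to $\sum_nY_n'$ requires only one query to $\bar{\mathbf y}$.
\end{proof}

From now on we work in the reference experiment. There are at most $NT$ probes, so the number of steps is bounded. We make it constant by adding empty steps, and use the index $*$ for the final time. The two facts below hold at every time.

\begin{enumerate}[label=(F\arabic*)]
\item Given $\cH_t$, the pairs $(X_n,Y_n)$ are independent, and their unopened coordinates keep their prior law, independently of the rest. A step of one agent does not change the conditional law of the other pairs. This follows by induction, since the law of a step of agent $n$ depends only on $\cH_{t-1}$ and the opened coordinates of $(X_n,Y_n)$.
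\item Given $(\cH_t,Y)$, we have $P_nX_n\sim\mathcal N(\rho P_nY_n,\kappa^2P_n)$. Indeed, given $Y$ and the entire transcript, the $\zeta_n$ are standard normal, and the probes are adaptively chosen orthonormal measurements of them.
\end{enumerate}

By (F2), the conditional distribution function $F$ of a probe value is continuous and strictly increasing. For each probe define
\[
B=\Phi^{-1}\big(F(\ip v{X_n})\big),
\]
which is standard normal given the past. In Algorithm~\ref{alg} the answers are also standard normal given the past, because the queries to each agent are orthonormal. The simulated history therefore has the law of the reference history, with the variables $B$ playing the role of the answers. If $v_{n,j}$ and $B_{n,j}$ are the probes of agent $n$ and their answers, then in the algorithm
\begin{equation}\label{eq:lin}
\E[Y_n'\mid\cH_*]=\sum_jB_{n,j}v_{n,j}.
\end{equation}

Put $\xi_n=(Y_n-\rho X_n)/\kappa$. The vectors $X$ and $\xi$ are independent and standard normal. We measure the effect of the messages on the law of $X_n$ by the score
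\[
\psi_n(t)=\frac\rho\kappa\,\E[\xi_n\mid X_n,\cH_t].
\]

\begin{lemma}\label{lem:score}
\begin{enumerate}[label=(\alph*)]
\item The process $\psi_n$ is a martingale for the filtration $\sigma(X_n,\cH_t)$. It starts at zero, vanishes on unopened coordinates, and changes only at messages of agent $n$. Moreover, $\sum_n\E\|\psi_n(*)\|^2\le2bN/\kappa^2$.
\item At all times, $P_n\E[X_n\mid\cH_t]=P_n\E[\psi_n\mid\cH_t]$.
\item If the next step is a probe of agent $n$ in the direction $v$, then
\[
\E[(\ip v{X_n}-B)^2\mid\cH_t]\le\E[\ip v{\psi_n}^2\mid\cH_t].
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A probe of agent $n$ does not enlarge $\sigma(X_n,\cH_t)$. The other qualitative claims follow from the definition and (F1). By (F1), and since the probe values are functions of $(X,\Pi)$,
\[
\psi_n(*)=\frac\rho\kappa\,\E[\xi_n\mid X,\cH_*]=\frac\rho\kappa\,\E[\xi_n\mid X,\Pi].
\]
The squared norm of the mean of a distribution is at most twice its relative entropy from the standard normal law. Therefore
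\[
\sum_n\E\|\psi_n(*)\|^2\le\frac2{\kappa^2}I(\xi;\Pi\mid X)\le\frac2{\kappa^2}I(X,\xi;\Pi)=\frac2{\kappa^2}I(Y;\Pi).
\]

(b) By (F2), $P_n\E[X_n\mid\cH_t]=\rho P_n\E[Y_n\mid\cH_t]$. Substituting this in $\E[\psi_n\mid\cH_t]=\rho\kappa^{-2}\E[Y_n-\rho X_n\mid\cH_t]$ gives the claim.

(c) Let $\nu$ be the conditional law of $\ip v{X_n}$ and let $\gamma=\mathcal N(0,1)$. By (F2), $\nu$ is a mixture of normal laws with variance $\kappa^2$ and means $\rho\ip v{Y_n}$. Differentiating its density gives
\[
\Big(\log\frac{d\nu}{d\gamma}\Big)'(z)=\E\Big[z-\frac{z-\rho\ip v{Y_n}}{\kappa^2}\,\Big|\,\ip v{X_n}=z,\cH_t\Big]=\E\big[\ip v{\psi_n}\,\big|\,\ip v{X_n}=z,\cH_t\big].
\]
The pair $(\ip v{X_n},B)$ is the monotone coupling of $\nu$ and $\gamma$, so its quadratic cost is $W_2^2(\nu,\gamma)$. Talagrand's transportation inequality \cite{talagrand} and the Gaussian logarithmic Sobolev inequality \cite{gross} state that
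\[
W_2^2(\nu,\gamma)\le2\,\mathrm{KL}(\nu\|\gamma)\le\int\Big[\Big(\log\frac{d\nu}{d\gamma}\Big)'\Big]^2d\nu .
\]
Conditional Jensen's inequality completes the proof.
\end{proof}

We next examine the weights \eqref{eq:w}. Each factor $r_t(x)$ has conditional mean one. Thus $w_n(x)$ is a nonnegative martingale that does not move at the steps of agent $n$, and $\E\sum_xw_n(x)=1$. At the final time, $p_*(x)=\mathbf 1\{\hat x=x\}$.

\begin{lemma}\label{lem:weights}
Each agent is probed at most $1/\delta$ times in expectation. At the final time, the quantities $H_n=\E\sum_x\big(\sqrt{p_*(x)}-\sqrt{w_n(x)}\big)^2$ satisfy $\sum_nH_n\le\ell$.
\end{lemma}

\begin{proof}
Consider the nonnegative process
\[
\sum_xw_n(x)\big(\tau^2-\|(I-P_n)a_n(x)\|^2\big),
\]
which starts at $\tau^2$. Openings and messages of agent $n$ leave it unchanged. Steps of other agents preserve its conditional mean. A probe of agent $n$ decreases it by $v^\top Q_nv>\delta\tau^2$. This proves the first claim.

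The product of $r_t(\hat x)$ over all steps is $1/p_0(\hat x)$. Hence $1/w_n(\hat x)$ is the product of $r_t(\hat x)$ over the steps of agent $n$, and $\prod_nw_n(\hat x)=p_0(\hat x)$. Using $2(1-\sqrt w)\le-\log w$, we obtain
\[
\sum_nH_n=\E\sum_n2\big(1-\sqrt{w_n(\hat x)}\big)\le\E\log\frac1{p_0(\hat x)}\le\ell.\qedhere
\]
\end{proof}

Define the error made on agent $n$ at the point $x$ by
\[
e_n(x)=\Big\langle a_n(x),\ \E[X_n\mid\cH_*]-\sum_jB_{n,j}v_{n,j}\Big\rangle.
\]
Since $\zeta$ is independent of $(Y,\Pi)$, we have $\E\sum_n\ip{a_n(\hat x)}{X_n}=\rho U$. Together with \eqref{eq:lin}, this gives
\begin{equation}\label{eq:loss}
\rho U-U'=\sum_n\E\,e_n(\hat x).
\end{equation}
The central step is to control this error when $x$ is weighted by $w_n$ in place of $p_*$.

\begin{lemma}\label{lem:energy}
At the final time,
\[
\E\sum_xw_n(x)e_n(x)=0,\qquad \E\sum_xw_n(x)e_n(x)^2\le\delta\tau^2\,\E\|\psi_n(*)\|^2 .
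\]
\end{lemma}

\begin{proof}
Fix $n$ and drop it from the notation. At any time, sum over the probes of this agent made so far, and put
\[
d=\sum_j(\ip{v_j}X-B_j)v_j,\qquad\omega=d+P\psi .
\]
The vector $d$ is determined by the history $\cH$, and $\omega$ by $(X,\cH)$. Lemma~\ref{lem:score}(b) gives $\E[\omega\mid\cH]=\E[X\mid\cH]-\sum_jB_jv_j$. We track
\[
\mathcal M=\sum_xw(x)\ip{a(x)}{\E[\omega\mid\cH]},\qquad
\mathcal E=\E[\omega^\top Q\omega\mid\cH]=\sum_xw(x)\,\E[\ip{a(x)}\omega^2\mid\cH].
\]
Both start at zero. At the final time, $\mathcal M=\sum_xw(x)e(x)$ and $\mathcal E\ge\sum_xw(x)e(x)^2$. There are four kinds of update.

\emph{An opening.} The loadings acquire a coordinate on which $\omega$ vanishes. Neither process changes.

\emph{A step of another agent.} By (F1) and Lemma~\ref{lem:score}(a), neither $\omega$ nor its conditional law changes. Each $w(x)$ is multiplied by a factor of conditional mean one. Both processes keep their conditional means.

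\emph{A message of this agent.} The weights do not change, and $\omega$ increases by $P(\psi'-\psi)$, where $\psi'$ is the new score. This increment has mean zero given $(X,\cH)$, so $\mathcal M$ keeps its conditional mean. The probing rule guarantees $PQP\preceq\delta\tau^2I$ at this moment. The conditional mean of $\mathcal E$ therefore increases by
\[
\E[(\psi'-\psi)^\top PQP(\psi'-\psi)\mid\cH]\le\delta\tau^2\,\E[\|\psi'-\psi\|^2\mid\cH].
\]

\emph{A probe of this agent.} The weights and $\psi$ do not change. We have $Pv=v$ and $PQPv=\lambda v$ with $\lambda>0$. Put $z=\ip vX-B$ and $y=\ip v\psi$. Then $\omega$ increases by $(z-y)v$. By Lemma~\ref{lem:score}(b), $\E[z-y\mid\cH]=0$, so $\mathcal M$ keeps its conditional mean. Since $v$ is an eigenvector, $v^\top Q\omega=v^\top Qd+\lambda y$. Thus $\omega^\top Q\omega$ increases by
\[
2(z-y)\,v^\top Qd+\lambda(z^2-y^2).
\]
The first term has conditional mean zero. The second has nonpositive conditional mean by Lemma~\ref{lem:score}(c). In particular, the size of $\lambda$ plays no role.

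Summing over the steps and using the orthogonality of the increments of $\psi$ gives $\E\mathcal E\le\delta\tau^2\E\|\psi(*)\|^2$ at all times. Since $2|\mathcal M|\le\sum_xw(x)+\mathcal E$, the process $\mathcal M$ is integrable. It is therefore a martingale with mean zero.
\end{proof}

It remains to pass from $w_n$ to the true law of the output. The next lemma bounds the contribution of the few agents for which the two differ substantially.

\begin{lemma}\label{lem:few}
Let $N\ge\ell$, and let $\theta_1,\dots,\theta_N\in[0,1]$ be arbitrary random variables with $\E\sum_n\theta_n\le\ell$. Then
\[
\E\sum_n\theta_n\ip{a_n(\hat x)}{X_n}\le2\eta\Delta .
\]
The same bound holds in Algorithm~\ref{alg} with $-Y_n'$ in place of $X_n$.
\end{lemma}

\begin{proof}
We use only that each coordinate, when opened, is standard normal given its loadings, the earlier opened coordinates and the transcript so far. This is true of both $X$ and $-Y'$. Put
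\[
\Lambda=\log(eN/\ell)\ge1,\qquad r=\tau\sqrt{2\Lambda},\qquad\lambda=r/\tau^2,
\]
and $Z_n(x)=\ip{a_n(x)}{X_n}$. For fixed $x$, the processes
\[
L_n=\exp\big(\lambda Z_n(x)-\lambda^2\|a_n(x)\|^2/2\big)
\]
are martingales along the sequence of openings, and only one of them moves at a time. Also,
\[
e^{\lambda(Z_n(x)-r)_+}\le1+e^{\lambda Z_n(x)-\lambda r}\le1+e^{-\Lambda}L_n .
\]
The product of the right-hand sides over $n$ is a martingale with mean $(1+e^{-\Lambda})^N\le e^\ell$. Summing over the $e^\ell$ points $x$ and applying Jensen's inequality gives
\[
\E\max_x\sum_n(Z_n(x)-r)_+\le2\ell/\lambda .
\]
Since $\theta z\le\theta r+(z-r)_+$ for $\theta\in[0,1]$, the expectation in the lemma is at most
\[
r\ell+2\ell/\lambda\le2\tau\ell\sqrt{2\Lambda}=2\eta\Delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
We have already shown that the law of the transcript is reproduced. By Lemma~\ref{lem:weights}, each agent answers at most $1/\delta=b/\varepsilon^3$ queries in expectation.

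For $p,w\ge0$ we have the identity
\[
p-w=(\sqrt p-\sqrt w)_+^2+(\sqrt p-\sqrt w)\big(\sqrt w+\min\{\sqrt p,\sqrt w\}\big).
\]
Apply it with $p=p_*(x)$ and $w=w_n(x)$, multiply by $e_n(x)$, sum over $x$ and take expectations. Put $\theta_n=(1-\sqrt{w_n(\hat x)})_+^2$. Lemma~\ref{lem:energy} and the Cauchy--Schwarz inequality give
\[
\E\,e_n(\hat x)\le\E[\theta_ne_n(\hat x)]+2\sqrt{H_n\,\delta\tau^2\,\E\|\psi_n(*)\|^2}.
\]

The variables $\theta_n$ lie in $[0,1]$ and are determined by $\cH_*$. By Lemma~\ref{lem:weights}, $\E\sum_n\theta_n\le\sum_nH_n\le\ell$. By \eqref{eq:lin},
\[
\sum_n\E[\theta_ne_n(\hat x)]=\E\sum_n\theta_n\ip{a_n(\hat x)}{X_n}+\E\sum_n\theta_n\ip{a_n(\hat x)}{-Y_n'},
\]
where the last expectation is taken in Algorithm~\ref{alg}. Lemma~\ref{lem:few} bounds the right-hand side by $4\eta\Delta$.

For the remaining terms, the Cauchy--Schwarz inequality over $n$, together with Lemmas~\ref{lem:score}(a) and~\ref{lem:weights}, gives
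\[
2\sum_n\sqrt{H_n\,\delta\tau^2\,\E\|\psi_n(*)\|^2}\le2\tau\sqrt{\delta\ell\cdot\frac{2bN}{\kappa^2}}=2\Delta\sqrt{\frac{\delta b}{\kappa^2}}=2\varepsilon\Delta .
\]
Substituting in \eqref{eq:loss} yields $\rho U-U'\le(2\varepsilon+4\eta)\Delta$. Finally, $(1-\rho)U\le\varepsilon\Delta$, and therefore $U'\ge U-(3\varepsilon+4\eta)\Delta$.
\end{proof}

\end{document}
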